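# A Quasi-Polynomial Algorithm for Finding the Smallest Subnet Where Braess Paradox Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed multigraph with one source and one target is vulnerable if some latencies and demand make it suffer from Braess paradox. Vulnerability can be checked in polynomial time, also along a given sequence of edge removals. We ask how many removals it can survive, that is, how small a vulnerable subnet can be. We find a smallest one in time $m^{O(\log m)}$, where $m$ is the number of edges. With non-negative integer edge weights, we find one within a factor $1+\varepsilon$ of the minimum weight in time $m^{O(\log(1/\varepsilon))}$ times a polynomial in the input length; the exact problem is NP-hard for weights in binary. It follows that one can decide in time $m^{O(\log k)}$ whether some $k$ edges from a list of candidates, also counted in $m$, make a net vulnerable. In contrast, deciding whether $k$ removals can make a net non-vulnerable is NP-complete and W[1]-hard.

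## 1 Introduction

A traffic network is a directed graph in which the latency of each edge depends on the flow that crosses it. Selfish agents travelling from a source $s$ to a target $t$ settle at a Wardrop equilibrium [19], where nobody gains by changing route. Braess [3] observed that closing an edge can make this equilibrium better for everybody.

The standard example is the Wheatstone graph $\mathcal W$, with source $a$, target $d$ and two further nodes $u,v$. The latency of $a\to u$ and $v\to d$ equals their flow, that of $a\to v$ and $u\to d$ is 1, and that of $u\to v$ is 0. One unit of traffic experiences latency 2 at equilibrium, but only $3/2$ once $u\to v$ is closed.

Roughgarden [18] called a net *vulnerable* if the paradox arises for some latencies and demand. When every edge lies on a simple $st$-path, a net is vulnerable exactly when it is not series-parallel [16, 8]. For arbitrary directed nets, Cenciarelli, Gorla and Salvo [4, 5] proved that vulnerability is equivalent to containing a subdivision of $\mathcal W$ joined to $s$ and $t$ by disjoint paths. We call such a subgraph a *witness*. They test for one in time $O(nm^2)$ on nets with $n$ nodes and $m$ edges, and Matsubayashi and Saito [15] do so in time $O(m^2)$.

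Fiorenza, Gorla and Salvo maintain the answer under edge additions [10] and edge removals [11]. Along a sequence of removals the answer changes at most once, and the algorithm of [11] detects when. That moment depends on the order of the removals. Here we ask: **how late can it come?** A net can stay vulnerable for $m-\ell$ removals and no more, where $\ell$ is the number of edges in a smallest witness. A smallest witness is also the shortest list of edges whose presence guarantees that the answer has not changed.

To the best of our knowledge, this problem has not been studied. The algorithms above, like those for subdivisions of other small digraphs [2, 14], concern existence only. Color coding [1] gives time $2^{O(\ell)}m^{O(1)}$, which is exponential for large witnesses. The difficulty is that the paths joining $\mathcal W$ to $s$ and to $t$ must be disjoint, and finding two disjoint paths with prescribed ends in a digraph is NP-hard [12]. A test for vulnerability can stop at whichever witness it meets first. An algorithm for the smallest witness cannot.

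We work with non-negative integer edge weights and prove the following.

- A witness within a factor $1+\varepsilon$ of the minimum weight can be found in time $m^{O(\log(1/\varepsilon))}$, times a polynomial in the input length (Theorem 10). In particular, a witness with the fewest edges can be found in time $m^{O(\log m)}$ (Corollary 11).
- Given a net and a list of candidate edges, $m$ edges in all, one can decide in time $m^{O(\log k)}$ whether adding at most $k$ candidates can make the net vulnerable (Corollary 12). Exhaustive search takes time $m^{k+O(1)}$.
- With weights in binary, finding a witness of minimum weight is NP-hard (Theorem 13).
- Deciding whether the answer can change within $k$ removals is NP-complete and W[1]-hard in $k$ (Theorem 14). Finding the fewest removals that make a net non-vulnerable was left as an open problem in [10].

The main idea is that the minimality of a witness constrains the net around it. If we drop a heavy piece of a lightest witness, then no few light paths can complete the rest to a new witness. This lets us recover the middle of every path of the witness from a constant number of guesses, and so halve the part that is still unknown. Using the optimality of a solution to avoid the general disjoint paths problem is also the approach of Chen, Wein and Zhang [7] to next-to-shortest paths.

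Section 2 gives the background and Section 3 outlines the algorithm. Sections 4 and 5 develop its two subroutines, and Section 6 combines them. Section 7 presents the hardness results, whose proofs are in Appendix B, and Section 8 concludes.

## 2 Preliminaries

A *net* $(G,s,t)$ is a directed multigraph $G=(V,E)$ with two distinct nodes $s$ and $t$. We discard loops and isolated nodes other than $s$ and $t$. Paths are simple, whereas *walks* may repeat nodes. For a path $P$, we write $\mathring P$ for its internal nodes, $x<_P y$ if $x$ precedes $y$ on it, and $P[x,y]$ for the subpath from $x$ to $y$. Juxtaposition denotes concatenation.

Every edge $e$ has a non-negative integer weight $w(e)$, unrelated to latencies. The weight of a subgraph or walk is the sum over its edges.

**Definition 1.** A *witness* is a subgraph made of four distinct nodes $a,u,v,d$ and seven paths, called *branches*,
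$$s\leadsto a,\quad a\leadsto u,\quad a\leadsto v,\quad u\leadsto v,\quad u\leadsto d,\quad v\leadsto d,\quad d\leadsto t,$$
that meet only in the common extremes shown. The first and last branches are the *stems*, and each may be a single node. The other five form the *diamond*.

A witness is the image of an $st$-embedding of $\mathcal W$ in the sense of [11]. Vulnerability is defined in Appendix A, but we need only the following characterization.

**Theorem 2** ([4, 5]). *A net is vulnerable if and only if it contains a witness.*

A witness is acyclic and is the union of its three $st$-paths. The nodes common to all three are those of the stems. Reversing all edges and exchanging $s$ with $t$ turns witnesses into witnesses. We write $\mathrm{opt}$ for the minimum weight of a witness.

## 3 A High-level Approximation Algorithm

Let $G$ be vulnerable. To break ties, number the edges $e_1,\dots,e_m$ and put $\tilde w(e_i)=w(e_i)+2^{-i}$. Different edge sets have different values of $\tilde w$. Let $\Omega$ be the witness that minimizes $\tilde w$; then $w(\Omega)=\mathrm{opt}$. The word "weight" refers to $w$ unless we say otherwise.

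**Definition 3.** Let $\lambda>0$ and let $B$ be a branch of $\Omega$. The *$\lambda$-core* of $B$ consists of the edges $e$ such that both the prefix of $B$ ending with $e$ and the suffix of $B$ starting with $e$ weigh more than $\lambda$. We write $K_\lambda$ for the tuple of the seven $\lambda$-cores.

The $\lambda$-core is a subpath of $B$, possibly empty. The other edges of $B$ form at most two subpaths, of total weight at most $2\lambda$. Hence the part of $\Omega$ outside $K_\lambda$ weighs at most $14\lambda$. For $\lambda\ge\mathrm{opt}$ all cores are empty.

Algorithm 1 uses two polynomial-time subroutines. *Refine*, given $K_\lambda$ and $\lambda$, returns a list of $m^{O(1)}$ tuples that includes $K_{\lambda/2}$. *Rough* returns a witness of at most five times the minimum weight, or reports that there is none.

> **Algorithm 1.** *LightWitness*$(G,w,\varepsilon)$
>
> 1. Run *Rough*$(G,w)$. If it finds no witness, or one of weight 0, return its answer.
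> 2. Let $\lambda$ be the weight found, and let the list $\mathcal L$ contain only the tuple of empty cores.
> 3. Repeat $\lceil\log_2(350/\varepsilon)\rceil$ times: set $\mathcal L=\bigcup_{K\in\mathcal L}\textit{Refine}(K,\lambda)$, then halve $\lambda$.
> 4. For each $K\in\mathcal L$, run *Rough* with the weights of the edges of $K$ set to 0.
> 5. Return the witness found in line 4 that is lightest under $w$.

To *guess* an object means to try all its possible values and list all the outcomes, discarding runs in which a required path does not exist. All our procedures take polynomial time on wrong guesses too, so we analyze only the run in which every guess is right.

## 4 Graph-Theoretic Properties of Lightest Witnesses

### 4.1 Preliminary Definitions and Notations

Let $P$ be an $st$-path. A *jump* of $P$ is a path $x\leadsto y$, with $x<_P y$, that has no internal node on $P$. It *passes over* the nodes of $P$ strictly between $x$ and $y$. Two jumps $x_1\leadsto y_1$ and $x_2\leadsto y_2$ *cross* if $x_1<_P x_2<_P y_1<_P y_2$.

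**Lemma 4.** *Let $P$ be an $st$-path.*

1. *Let $z\in P$. A walk that avoids $z$ and goes from a node of $P$ before $z$ to a node of $P$ after $z$ contains a jump over $z$.*
2. *The union of $P$ and two crossing jumps, disjoint or not, contains a witness.*
3. *Let $Q$ be an $st$-path with $\mathring P\cap\mathring Q=\varnothing$, and let $R$ be a walk from $\mathring P$ to $\mathring Q$ that avoids $s$ and $t$. Then $P\cup Q\cup R$ contains a witness.*

*Proof.* (1) Some two consecutive visits of the walk to $P$ are, in this order, before and after $z$. Remove the cycles from the subwalk between them.

(2) Let the jumps be $J_1=x_1\leadsto y_1$ and $J_2=x_2\leadsto y_2$. If they are disjoint, take $(a,u,v,d)=(x_1,x_2,y_1,y_2)$. Otherwise, let $c$ be the first node of $J_2$ that lies on $J_1$; it is internal to both. Take $(a,u,v,d)=(x_1,x_2,c,y_1)$, with diamond
$$P[x_1,x_2],\quad J_1[x_1,c],\quad J_2[x_2,c],\quad P[x_2,y_1],\quad J_1[c,y_1].$$
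In both cases the stems are subpaths of $P$.

(3) The walk $R$ contains a path from some $u\in\mathring P$ to some $v\in\mathring Q$ with no internal node on $P\cup Q$. Take $a=s$ and $d=t$. ∎

Sketches describe paths that are only partly known.

**Definition 5.** An *$L$-sketch* of a path cuts it into consecutive subpaths, called *segments*, whose extremes are the *breakpoints*. Each segment is either a single edge that is given explicitly, or is *hidden*. A hidden segment has weight at most $L$, and only its extremes are given.

### 4.2 Locating Nodes of a Hidden Path

From an $L$-sketch, Algorithm 2 computes for each segment $\sigma$ a set $A_\sigma$ of nodes that must lie on it. Throughout, $A$ denotes the union of the current sets $A_\sigma$. A *route* for a hidden segment $\sigma$ is a path of weight at most $L$, from the first to the last node of $\sigma$, that avoids $A\setminus A_\sigma$.

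> **Algorithm 2.** *Anchors*
>
> 1. For every segment $\sigma$, let $A_\sigma$ consist of its two extremes.
> 2. While some hidden segment $\sigma$ and node $z\notin A_\sigma$ are such that all routes for $\sigma$ contain $z$, add $z$ to $A_\sigma$.
> 3. Return the sets $A_\sigma$.

Each test in line 2 is a shortest path computation and the sets only grow, so the running time is polynomial.

**Proposition 6.** *Run Algorithm 2 on an $L$-sketch of an $st$-path $P$. Then $A_\sigma\subseteq V(\sigma)$ for every segment $\sigma$. Moreover, if no two jumps of $P$ of weight at most $L$ cross, then the final set $A$ contains both extremes of every jump of weight at most $L$ that passes over a breakpoint.*

*Proof.* The first claim is an invariant. While it holds, a node of $\sigma$ that belongs to $A_\tau$, with $\tau\ne\sigma$, is a common extreme of the two segments and so belongs to $A_\sigma$. Hence a hidden segment is a route for itself, and every node added to $A_\sigma$ lies on $\sigma$.

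Call a jump *long* if it has weight at most $L$ and passes over a breakpoint. Suppose that some long jump $x\leadsto y$ has an extreme outside $A$, and choose one for which $P[x,y]$ is maximal under inclusion. By symmetry, assume $x\notin A$.

Then $x$ is internal to a hidden segment $\sigma$. Since the algorithm has stopped, some route $R$ for $\sigma$ avoids $x$. By Lemma 4(1), $R$ contains a jump $x'\leadsto y'$ of weight at most $L$ with $x'<_P x<_P y'$. It does not cross $x\leadsto y$, so $y\le_P y'$. Thus it is long, and $P[x',y']$ strictly contains $P[x,y]$.

By maximality, $x',y'\in A$. Both lie on a route for $\sigma$, so $x',y'\in A_\sigma\subseteq V(\sigma)$. But no breakpoint lies strictly between two nodes of one segment, a contradiction. ∎

We use this to keep light walks away from a path that we know only through a sketch.

**Proposition 7.** *Let $S$ be a path starting at $s$ and $T$ a path ending at $t$. Assume that they have no node in common and that*
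$$w(S)+w(T)+3L<\mathrm{opt}.\tag{1}$$
*From $L$-sketches of $S$ and $T$, by guessing $O(1)$ nodes and segments, one can compute in polynomial time a set $X\subseteq V(S)$ with the following property: every walk of weight at most $L$ that ends on $T$ and avoids $X$ also avoids $S$.*

*Proof.* A *rung* is a path of weight at most $L$ from $S$ to $T$ with no internal node on $S\cup T$. If a walk of weight at most $L$ meets $S$ and ends on $T$, then it contains a rung that starts at its last visit to $S$. So it suffices that $X$ contain the first node of every rung.

If there is no rung, take $X=\varnothing$. Otherwise, let $x^*$ be the last node of $S$ at which a rung starts, let $R^*=x^*\leadsto y^*$ be such a rung, and put
$$P=S[s,x^*]\,R^*\,T[y^*,t].$$
Guess $x^*$, $y^*$ and the segments that contain them. This gives an $L$-sketch of the $st$-path $P$, with $R^*$ as a hidden segment. By (1) and Lemma 4(2), no two jumps of $P$ of weight at most $L$ cross.

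Run Algorithm 2, and let $X_0$ consist of $x^*$ and of the sets $A_\sigma$ for the segments $\sigma$ of $S[s,x^*]$. By Proposition 6, $X_0=A\cap V(S[s,x^*])$.

Consider a rung $R$ that starts at $x<_S x^*$. If $R$ meets $P$ again, it first does so after $x^*$, because $x$ is its only node on $S$. Then $x$ starts a jump of weight at most $L$ over the breakpoint $x^*$, and $x\in X_0$ by Proposition 6. If $R$ does not meet $P$ again, call it *stray*. A stray rung is disjoint from $R^*$ and ends on $T$ before $y^*$.

We claim that all stray rungs start at the same node. Suppose that $R_1=x_1\leadsto y_1$ and $R_2=x_2\leadsto y_2$ are stray, with $x_1<_S x_2<_S x^*$. The $st$-path $P'=S[s,x_2]\,R_2\,T[y_2,t]$ has the following two jumps.

- The path $S[x_2,x^*]\,R^*$ is a jump from $x_2$ to $y^*$.
- The path $R_1\,T[y_1,t]$, up to its first return to $P'$, is a jump from $x_1$. It ends after $x_2$, because it has no other node on $S$. It ends before $y^*$, because at the latest it returns at the later of $y_1$ and $y_2$.

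These jumps cross. By Lemma 4(2), $S\cup T\cup R^*\cup R_1\cup R_2$ contains a witness, which contradicts (1). This proves the claim.

We obtain $X$ by guessing the common first node of the stray rungs, if there are any, and adding it to $X_0$. ∎

### 4.3 Main Theorem

The proof of the next theorem describes the subroutine *Refine*.

**Theorem 8.** *Given $\lambda>0$ and $K_\lambda$, one can compute in polynomial time a list of $m^{O(1)}$ tuples that includes $K_{\lambda/2}$.*

*Proof.* Put $L=\lambda/6$.

*Step 1: sketching the branches.* On each branch, scan the at most two subpaths outside the $\lambda$-core. Mark an edge whenever it brings the weight accumulated since the previous mark, or since the start of the subpath, above $L$. These subpaths weigh at most $2\lambda=12L$ in total, so at most 12 edges are marked. Also mark the first and last edges of the branch and of its $\lambda/2$-core, when they exist.

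Guess the marked edges, their roles and their order along the branch. Together with the edges of the $\lambda$-core, they are the explicit segments of an $L$-sketch, whose hidden segments are the gaps between them. Every hidden segment lies in the interior of its branch.

A $\lambda/2$-core with at most two edges is now known. So fix a branch $B$ whose $\lambda/2$-core has more edges, and let $M$ be that core without its first and last edges. We know the extremes of $M$ and must recover $M$ itself. By Definition 3, the parts of $B$ before and after $M$ each weigh more than $\lambda/2=3L$.

*Step 2: separating $M$ from another branch.* Let $B'\neq B$ be a branch that has hidden segments. We compute a node set $N_{B'}$ that contains all of them and is disjoint from $M$.

Since $\Omega$ is acyclic, it cannot contain both a path from $\mathring B'$ to $M$ and a path from $M$ to $\mathring B'$. Assume that it has no path of the first kind. In the other case, apply the following argument to the reversed net.

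Let $S$ be a path of $\Omega$ from $s$ to the last node of $M$, and let $T$ be a path of $\Omega$ from the second node of $B'$ to $t$. Then $S$ contains $M$, and $T$ contains the hidden segments of $B'$. Both are concatenations of segments, so we have $L$-sketches of them. They are disjoint, because a common node would give a path from $\mathring B'$ to $M$.

The path $S$ has no edge of $B$ after $M$. The path $T$ has no edge of $B$ at all, since it could enter $B$ only through the first node of $B$, which is on $S$. Therefore $w(S)+w(T)<\mathrm{opt}-3L$, and Proposition 7 provides a set $X\subseteq V(S)$.

Let $N_{B'}$ be the set of nodes $z$ such that
$$\operatorname{dist}_{G-X}(p,z)+\operatorname{dist}_{G-X}(z,q)\le L$$
for some hidden segment $p\leadsto q$ of $B'$. Since $X$ is disjoint from $T$, the set $N_{B'}$ contains all nodes of these segments. Every node of $N_{B'}$ lies on a walk of weight at most $L$ that ends on $T$ and avoids $X$. Hence $N_{B'}$ is disjoint from $S$, and so from $M$.

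*Step 3: recovering $M$.* Let $Y$ consist of the sets $N_{B'}$, the breakpoints of the branches other than $B$, and the extremes of $B$. Then $Y$ contains every node of $\Omega$ outside $\mathring B$, and no node of $M$.

We claim that $M$ is the path of minimum $\tilde w$ between its extremes in $G-Y$. Otherwise, replace $M$ in $B$ by that path and remove any cycles. The result has the same extremes as $B$ and a smaller value of $\tilde w$, and its internal nodes avoid the other branches. With those branches it forms a witness, against the choice of $\Omega$. So one shortest path computation yields $M$.

Step 1 guesses at most 16 edges per branch, and Step 2 is applied to at most 42 pairs $(B,B')$. The number of guesses is therefore an absolute constant, and each has $O(m)$ possible values. ∎

## 5 Finding a Witness Within a Constant Factor

We now construct *Rough*. Algorithm 3 follows the recursion on series and parallel splits of [15]. The difference is that a split need only respect the paths that fit within a budget $L$.

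> **Algorithm 3.** *Bounded*$(G,s,t,L)$
>
> 1. Delete the edges that enter $s$, leave $t$, or go from $s$ to $t$.
> 2. Let $P$ be a lightest $st$-path. If there is none, or $w(P)>L$, return NONE.
> 3. Let $H$ be the union of the $st$-walks of weight at most $2L$ that avoid $\mathring P$. If $H$ is not empty:
>    - Let $N\supseteq\mathring P$ be the set of nodes joined to $\mathring P$, in at least one direction, by a path of weight at most $L$ in $G-\{s,t\}$.
>    - If $N$ meets $H$, return a witness built by Lemma 4(3).
>    - Otherwise, call *Bounded* on $(H,s,t,L)$ and on $(G[N\cup\{s,t\}],s,t,L)$. Return any witness found, or NONE.
> 4. If some $z\in\mathring P$ lies on all $st$-paths of weight at most $2L$:
>    - In $G-z$, let $V_s$ be the set of nodes at distance at most $L$ from $s$, and $V_t$ the set of those at distance at most $L$ to $t$.
>    - Call *Bounded* on $(G[V_s\cup\{z\}],s,z,L-w(P[z,t]))$ and on $(G[V_t\cup\{z\}],z,t,L-w(P[s,z]))$.
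>    - Return any witness found, extended by $P[z,t]$ or $P[s,z]$ respectively, or NONE.
> 5. Return a witness built by Lemma 4(2) from $P$ and two crossing jumps of weight at most $2L$.

**Proposition 9.** *Algorithm 3 runs in polynomial time. It returns a witness of weight at most $5L$, or correctly reports that none has weight at most $L$. Consequently, in polynomial time one can find a witness of weight at most $5\,\mathrm{opt}$ or establish that the net is not vulnerable.*

*Proof.* Each call performs polynomially many shortest path computations. In lines 3 and 4, the two recursive calls receive edge-disjoint subgraphs, each with at least one edge. So there are $O(m)$ calls. We prove correctness by induction on the number of edges. No witness uses an edge deleted in line 1, and line 2 is immediate.

*Line 3, when $N$ meets $H$.* Let $c$ be a common node, and let $R$ be an $st$-walk through $c$, of weight at most $2L$, that avoids $\mathring P$. By line 1, $R$ visits $s$ and $t$ only at its ends. So an $st$-path $Q$ contained in $R$ uses the first and last edges of $R$. Hence $R$ contains walks from $\mathring Q$ to $c$ and from $c$ to $\mathring Q$ that avoid $s$ and $t$.

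Since $c\in N$, one of these extends to a walk between $\mathring P$ and $\mathring Q$, at extra weight at most $L$. Lemma 4(3), possibly with $P$ and $Q$ exchanged, gives a witness of weight at most $L+2L+L$.

*Line 3, when $N$ does not meet $H$.* Consider a witness of weight at most $L$. Each of its $st$-paths either meets $\mathring P$, and then has all its internal nodes in $N$, or lies in $H$. The path through both $u$ and $v$ shares an internal node with each of the other two. So all three are of the same kind, and the witness lies in one of the two subgraphs.

*Line 4.* The sets $V_s$ and $V_t$ are disjoint, since otherwise some $st$-path of weight at most $2L$ would avoid $z$. In a witness of weight at most $L$, the node $z$ lies on all three $st$-paths, hence on a stem. By symmetry, assume that it is the last stem.

The part after $z$ weighs at least $w(P[z,t])$. So the rest is a witness of $(G[V_s\cup\{z\}],s,z)$ within the budget of the first call. Conversely, $P[z,t]$ lies in $V_t\cup\{z\}$. It therefore extends any witness returned by that call, to total weight at most $5(L-w(P[z,t]))+w(P[z,t])\le 5L$.

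*Line 5.* Line 4 does not apply, so by Lemma 4(1) every node of $\mathring P$ is passed over by a jump of weight at most $2L$. A jump over the second node of $P$ starts at $s$. Among those of weight at most $2L$, choose one whose end $y$ is last on $P$. Since $H$ is empty, $y\ne t$.

A jump of weight at most $2L$ over $y$ cannot start at $s$, by the choice of $y$. So it crosses the chosen jump, and Lemma 4(2) gives a witness of weight at most $5L$.

For the last claim, run the algorithm with $L=w(E)$ and $L=0$. If the first call returns NONE, the net is not vulnerable. If the second returns a witness, it has weight 0. Otherwise, binary search finds an integer $L$ such that the call with $L$ returns a witness and the call with $L-1$ returns NONE. Then $\mathrm{opt}\ge L$, and the witness weighs at most $5\,\mathrm{opt}$. ∎

## 6 An Approximation Scheme and a Quasi-Polynomial Algorithm

**Theorem 10.** *Given a vulnerable net with non-negative integer weights and $0<\varepsilon\le 1/2$, Algorithm 1 returns a witness of weight at most $(1+\varepsilon)\,\mathrm{opt}$. It is deterministic, and its running time is $m^{O(\log(1/\varepsilon))}$ times a polynomial in the input length.*

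*Proof.* The case of weight 0 is clear. Otherwise, by Proposition 9, the initial $\lambda$ satisfies $\mathrm{opt}\le\lambda\le5\,\mathrm{opt}$. So all $\lambda$-cores are empty and $K_\lambda\in\mathcal L$. By Theorem 8, each iteration of line 3 preserves the property $K_\lambda\in\mathcal L$ and multiplies the size of $\mathcal L$ by $m^{O(1)}$. This gives the time bound.

After the loop, $\lambda\le\varepsilon\,\mathrm{opt}/70$. Consider the run of line 4 with $K=K_\lambda$. Under the modified weights, $\Omega$ weighs at most $14\lambda$. So *Rough* returns a witness of modified weight at most $70\lambda\le\varepsilon\,\mathrm{opt}$. Restoring the weights adds at most the weight of $K_\lambda$, which is at most $\mathrm{opt}$. ∎

**Corollary 11.** *In a vulnerable net, a witness of minimum weight can be found in time $m^{O(\log(\mathrm{opt}+2))}$ times a polynomial in the input length. In particular, a vulnerable subnet with the fewest edges can be found in time $m^{O(\log m)}$.*

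*Proof.* Let $U\le5\,\mathrm{opt}$ be the weight returned by *Rough*, and assume $U\ge1$. With $\varepsilon=1/(U+1)$, the output of Algorithm 1 has integer weight less than $\mathrm{opt}+1$. For the second claim, use unit weights and Theorem 2. ∎

Thus the unweighted problem is not NP-hard, unless every problem in NP can be solved in quasi-polynomial time.

**Corollary 12.** *Given a net, a set of candidate edges and an integer $k\ge2$, one can decide in time $m^{O(\log k)}$ whether adding at most $k$ candidates yields a vulnerable net. Here $m$ counts both existing and candidate edges.*

*Proof.* Give weight 0 to the existing edges and weight 1 to the candidates. The answer is positive exactly when the combined net has a witness of weight at most $k$. With $\varepsilon=1/(k+1)$, this holds exactly when Algorithm 1 returns one. ∎

## 7 Hardness Results

Unless P = NP, Theorem 10 cannot be improved to an exact polynomial algorithm for all weights.

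**Theorem 13.** *Given a net with non-negative integer weights and a bound, all written in binary, it is NP-complete to decide whether some witness has weight within the bound.*

The reduction uses a chain of switches, in the spirit of [12], whose weights decrease geometrically. It thus hides one choice at each of the scales that Algorithm 1 goes through.

Corollary 12 also suggests asking whether removals are as easy to handle as additions. Under the Exponential Time Hypothesis (ETH), they are not.

**Theorem 14.** *Given a net and an integer $k$, deciding whether removing at most $k$ edges yields a non-vulnerable net is NP-complete, and W[1]-hard with parameter $k$. Under ETH, it cannot be done in time $f(k)\,m^{o(k^{1/3})}$ for any computable $f$. All this holds even if $t$ is required to remain reachable from $s$.*

The reduction adapts the grids and synchronized paths that Pilipczuk and Wahlström [17] use for Directed Multicut. Here, copies of $\mathcal W$ enforce the synchronization.

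## 8 Conclusions

We have considered the two extreme moments at which a net under edge removals can stop being vulnerable. The latest can be computed in time $m^{O(\log m)}$, and computing the earliest is NP-hard. The weighted version of the first problem has a polynomial-time approximation scheme. The constants in our exponents are large, and we have not tried to reduce them.

We do not know whether a smallest witness can be found in polynomial time, or whether the problem of Corollary 12 is fixed-parameter tractable. Theorem 13 uses exponential weights, so it leaves room for a fully polynomial approximation scheme, which would settle both questions.

## References

1. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.
2. J. Bang-Jensen, F. Havet, A. K. Maia. Finding a subdivision of a digraph. *Theor. Comput. Sci.* 562, 2015.
3. D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 1968.
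4. P. Cenciarelli, D. Gorla, I. Salvo. Inefficiencies in network models: a graph-theoretic perspective. *Inf. Process. Lett.* 131, 2018.
5. P. Cenciarelli, D. Gorla, I. Salvo. A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs. *Algorithmica* 81, 2019.
6. J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
7. K. Chen, N. Wein, Y. Zhang. A polynomial-time algorithm for the next-to-shortest path problem on positively weighted directed graphs. arXiv:2511.04345, 2025.
8. X. Chen, Z. Diao, X. Hu. Network characterizations for excluding Braess's paradox. *Theory Comput. Syst.* 59, 2016.
9. R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theor. Comput. Sci.* 141, 1995.
10. D. Fiorenza, D. Gorla, I. Salvo. An incremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2609.24719, 2026.
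11. D. Fiorenza, D. Gorla, I. Salvo. A decremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2610.06373, 2026.
12. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10, 1980.
13. H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Softw. Eng.* 2, 1976.
14. F. Havet, A. K. Maia, B. Mohar. Finding a subdivision of a prescribed digraph of order 4. arXiv:1708.01777, 2017.
15. A. Matsubayashi, Y. Saito. A faster algorithm for recognizing directed graphs invulnerable to Braess's paradox. *ATMOS*, 2023.
16. I. Milchtaich. Network topology and the efficiency of equilibrium. *Games Econ. Behav.* 57, 2006.
17. M. Pilipczuk, M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. *ACM Trans. Comput. Theory* 10, 2018.
18. T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *J. Comput. Syst. Sci.* 72, 2006.
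19. J. G. Wardrop. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers*, Part II, 1, 1952.

## A Equilibria and Vulnerability

Give each edge a continuous, non-decreasing, non-negative latency function of its flow. The latency of a path is the sum of the latencies of its edges. A flow of value $r$ on the $st$-paths is a *Wardrop equilibrium* if every path with positive flow has minimum latency. This minimum is the same in all equilibria of value $r$. A net is *vulnerable* if, for some latency functions and some $r$, a subnet has a strictly smaller equilibrium latency [18].

## B Proofs for Section 7

### Proof of Theorem 13

Membership in NP is clear. We reduce from 3-SAT, encoding the formula by forbidden pairs as in [13]. A *conflict* is a pair of occurrences of a variable, one positive and one negative, called its *sides* 0 and 1. Number the conflicts $1,\dots,k$.

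First build a graph $D$ from a node $s_{k+1}$ to a node $t_{k+1}$. It is a series of blocks, one per clause, followed by a copy of $\mathcal W$. The block of a clause consists of internally disjoint parallel paths, one per occurrence in the clause. If an occurrence is side $b$ of conflict $i$, its path contains an edge $x_i^b\to z_i^b$ between two internal nodes. All these nodes are distinct.

For $1\le i\le k$, add nodes $s_i,t_i,h_i^0,h_i^1$ and, for both $b\in\{0,1\}$, the edges
$$s_i\to h_i^b\to x_i^b\to s_{i+1},\qquad t_{i+1}\to z_i^b\to h_i^{1-b}\to t_i .$$
The two edges leaving $s_i$ have weight $2^{k-i}$, and all other edges have weight 0. The source is $s_1$, the target is $t_1$, and the bound is $2^k-1$.

Given a satisfying assignment, let $b_i$ be the false side of conflict $i$. Take the displayed paths with $b=b_i$ for every $i$, the path of one true occurrence in every block, and the copy of $\mathcal W$. They form a witness of weight $2^k-1$.

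Conversely, take a witness of weight at most $2^k-1$, with first stem $P$ and last stem $Q$. We use two facts about every witness.

- It has no edge from $P$ to $Q$.
- If a node of $P$ has only one outgoing edge in it, that edge belongs to $P$. The same holds for incoming edges and $Q$.

Assume inductively that $s_i\in P$, that $t_i\in Q$, and that the witness has one edge leaving each $s_j$ with $j<i$. Using both edges that leave $s_i$ would bring its weight to at least $\sum_{j<i}2^{k-j}+2\cdot2^{k-i}=2^k$. So it uses exactly one, say to $h_i^b$, and $h_i^b\in P$.

The edge $h_i^b\to t_i$ goes from $P$ to $Q$, so it is unused. Hence $x_i^b\in P$ and $h_i^{1-b}\in Q$. Since $s_i\to h_i^{1-b}$ is unused, $z_i^b\in Q$. Now $x_i^b\to z_i^b$ goes from $P$ to $Q$ and is unused, so $s_{i+1}\in P$ and $t_{i+1}\in Q$. This completes the induction.

Thus, for every $i$, the stems use $h_i^0$, $h_i^1$ and one of $x_i^0,x_i^1$ before $s_{k+1}$ or after $t_{k+1}$. A path of the witness from $s_{k+1}$ to $t_{k+1}$ therefore stays in $D$ and never uses both sides of a conflict. It selects one occurrence per clause, with no two contradictory, so the formula is satisfiable. ∎

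### Proof of Theorem 14

Membership in NP follows from Proposition 9. We reduce from Clique: does a graph $\Gamma$ on $\{1,\dots,N\}$ have a clique of size $r$, where $2\le r\le N$? This problem is NP-hard and W[1]-hard in $r$ [9]. Under ETH it has no algorithm of time $f(r)N^{o(r)}$ [6].

*Construction.* Put $\mu=r^2+1$ and $k=6r\mu+r^2$. A *rigid link* $\to$ consists of $k+1$ parallel edges, and a *weak link* $\Rightarrow$ consists of $\mu$ parallel edges. Start with
$$s\to s',\qquad s'\to o_1\to t',\qquad s'\to o_2\to t',\qquad t'\to t .$$
For $\{o,o'\}=\{o_1,o_2\}$, a *selector from $o$ to $o'$* has three *lines* on new nodes:
$$o\to p_1\Rightarrow\cdots\Rightarrow p_{N+1}\to t,\qquad s\to q_0\Rightarrow\cdots\Rightarrow q_N\to o',\qquad s\to h_N\Rightarrow\cdots\Rightarrow h_0\to t .$$
The links $p_x\Rightarrow p_{x+1}$, $q_{x-1}\Rightarrow q_x$ and $h_x\Rightarrow h_{x-1}$ have *number* $x$. The selector also has the links $t'\to p_{N+1}$ and $q_0\to s'$. For $1\le x<N$, it has two more nodes $\alpha_x,\beta_x$, with links
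$$q_x\to \alpha_x,\quad h_x\to \alpha_x,\quad \alpha_x\to s',\qquad t'\to \beta_x,\quad \beta_x\to p_{x+1},\quad \beta_x\to h_x .$$
Create $r$ *row selectors* from $o_1$ to $o_2$ and $r$ *column selectors* from $o_2$ to $o_1$.

For every $(i,j)\in\{1,\dots,r\}^2$, create a *grid* of $N^2$ cells. Each cell $(x,y)$ leads from a new node to another new node. It is *allowed* if $i=j$ and $x=y$, or if $i\ne j$ and $xy$ is an edge of $\Gamma$. An allowed cell is a single edge, and any other cell is a rigid link. Further rigid links join the cells into rows and columns:

- Row $x$ runs from $p_x$ through the cells $(x,N),\dots,(x,1)$ to $q_x$, where $p_x,q_x$ belong to row selector $i$.
- Column $y$ runs from $p_y$ through the cells $(N,y),\dots,(1,y)$ to $q_y$, where $p_y,q_y$ belong to column selector $j$.

The construction is polynomial and $k=O(r^3)$. It remains to prove that the two instances are equivalent.

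*From removals to a clique.* Suppose that removing at most $k$ edges leaves no witness. All rigid links survive. Every line must lose an entire weak link, for the following reasons.

- An intact $p$-line is a jump of the path $s,s',o,t',t$ that crosses the jump $s',o',t'$, so Lemma 4(2) applies. The case of a $q$-line is symmetric.
- An intact $h$-line is an $st$-path joined to that path by $h_1\to\alpha_1\to s'$, so Lemma 4(3) applies.

This accounts for $6r\mu$ removals and leaves at most $r^2<\mu$. So every line loses exactly one weak link. In a given selector, let $x_p,x_q,x_h$ be the numbers of the lost links.

If $x_p<x_h$, put $x=x_p$. There is a witness with $(a,u,v,d)=(t',\beta_x,p_{N+1},t)$, in which $u\leadsto v$ follows the $p$-line and $u\leadsto d$ follows the $h$-line. If $x_h<x_q$, put $x=x_h$. There is a witness with $(a,u,v,d)=(s,q_0,\alpha_x,s')$, in which $a\leadsto v$ follows the $h$-line and $u\leadsto v$ follows the $q$-line.

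Hence $x_q\le x_h\le x_p$. Call $x=x_h$ the *value* of the selector. Along the lines, $o$ still reaches $p_x$, and $q_x$ still reaches $o'$.

Let $x_i$ and $y_j$ be the values of the row and column selectors. A path between $o_1$ and $o_2$ that avoids $s,s',t',t$ would complete a witness. So grid $(i,j)$ loses a cell in row $x_i$ and a cell in column $y_j$. Only $r^2$ removals are available for the $r^2$ grids, so these are the same cell, and $(x_i,y_j)$ is allowed. Thus $x_i=y_i$ for every $i$, and $x_1,\dots,x_r$ form a clique.

*From a clique to removals.* Let $x_1,\dots,x_r$ be a clique. Remove the weak links numbered $x_i$ from row selector $i$ and column selector $i$, and the cell $(x_i,x_j)$ from grid $(i,j)$. These are $k$ edges, and $t$ remains reachable from $s$.

The new nodes of each line split into a *front* and a *back*, before and after the removed link. Partition the nodes other than $s',t'$ as follows.

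- $V_1$ consists of $s$, the fronts of the $q$-lines and $h$-lines, and the nodes $\alpha_x$.
- $V_3$ consists of $t$, the backs of the $p$-lines and $h$-lines, and the nodes $\beta_x$.
- $V_2$ consists of the remaining nodes.

Every edge leaving $V_1$ ends in $s'$, and every edge entering $V_3$ starts in $t'$. So every $st$-path runs in $V_1$ until $s'$, then in $V_2$ until $t'$, and then in $V_3$.

Inside $V_2$ there is no path from $o_1$ to $o_2$. Such a path would enter some grid $(i,j)$ at a row $x\le x_i$ and leave it at the end of a row $x'\ge x_i$. Row indices never increase within a grid, so it would follow the whole of row $x_i$, which has lost a cell. The same argument on columns excludes paths from $o_2$ to $o_1$. Hence every $st$-path has exactly two edges between $s'$ and $t'$.

Suppose that a witness remains. Since $s'$ and $t'$ lie on all its $st$-paths, they lie on its stems. Its diamond contains a path of at least three edges, so it cannot lie between $s'$ and $t'$.

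If the diamond lies before $s'$, then $v\in V_1$ has two distinct in-neighbors in $V_1$. No node of $V_1$ has this property: in particular, exactly one of the two in-neighbors $q_x,h_x$ of $\alpha_x$ is in a front.

If the diamond lies after $t'$, then $u\in V_3$ has two distinct out-neighbors in $V_3$. No node of $V_3$ has this property: in particular, exactly one of the two out-neighbors $p_{x+1},h_x$ of $\beta_x$ is in a back.

So no witness remains, and by Theorem 2 the net is not vulnerable. ∎
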